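# ONE PAIR OF EXAMPLES CAN SEPARATE GRADIENT DESCENT FROM GUESS-AND-CHECK UNDER EVERY PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The volume hypothesis credits generalization to the architecture and its prior. It is tested through Guess-and-Check (G&C), which draws classifiers until one fits the training labels. Existing separations between G&C and gradient descent (GD) fix the model, and so leave open that a better architecture would close the gap. We show that on some linearly separable problems none does.

First, we add one recurring pair of examples, with opposite labels and identical noise, to a truncated two-Gaussian model in dimension $d$ with a randomly oriented signal of length $\gamma$. If $\gamma^2d\to\infty$ and the sample size satisfies $1\ll m\ll1/(\gamma^4d)$, the error of GD on the logistic loss tends to zero. The smallest expected error of G&C on the Gaussian component, over *all priors on all classifiers*, tends to exactly $1/4$. Second, for every small $\gamma$ and every $m$, we construct random problems of margin $\gamma$ on which GD reaches zero error with probability at least $1-2(3/4)^m$, while every prior has expected error $\Omega(\min\{1,1/(\gamma^2m)\})$. At small constant error the sample complexities are thus $O(1)$ and $\Omega(1/\gamma^2)$, the largest gap that the margin assumption permits. The lower bounds concern a single accepted draw and a check that sees only predicted labels.

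## 1 INTRODUCTION

A model that can fit any labeling needs some reason to prefer the fits that generalize. The reason may lie in the optimizer: on separable data, for example, GD favors a large margin (Soudry et al., 2018). It may instead lie in the model, if good fits occupy most of the interpolating volume (Chiang et al., 2023; Mingard et al., 2021).

Anonymous (2027) compare these accounts on a mixture of two Gaussians. With the uniform prior on halfspaces, G&C has error of order $1/(\gamma^2m)$, while the error of GD is exponentially small. They note that their results do not show the separation to persist for larger models, where G&C is too expensive to run.

This leaves the volume hypothesis a natural defense. Architectures induce very different priors on functions, and some architecture might have the preference of GD built in. Algorithmic bias would then be one more prior. We therefore ask whether GD can learn from few examples where G&C needs many, *whatever its architecture, prior and running time*.

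**Our Contribution** We show that it can, even when GD trains only a linear model. The separation comes from *twins*, two examples with opposite labels that differ only in the signal direction. A linear classifier with a large margin on both must point along the signal. G&C asks only for two correct labels, and a mediocre classifier often supplies them.

For a Gaussian model with twins, we determine the asymptotic error of the best prior exactly (Theorems 1–3). We then give problems on which the twins are the only support vectors and GD is exact. On these, every prior suffers the rate $1/(\gamma^2m)$ that Anonymous (2027) proved for the uniform prior in their model (Theorem 4).

The difficulty is that a prior may be designed for the task, and might be expected to skip the mediocre classifiers. Our main tool shows that it cannot. When the signal direction is random, the first classifier in any list to reach a given accuracy barely exceeds it.

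**Related Work** G&C and GD were compared experimentally by Chiang et al. (2023), Peleg & Hein (2024) and Pakman et al. (2026). Buzaglo et al. (2024) and Madhow & Wang (2026) prove that random interpolating networks generalize when a small network fits the target. Alexander et al. (2025) separate G&C from GD in wide matrix factorization, and Chen & El Alaoui (2026) compute the volume of accurate linear interpolators. Each of these works treats particular models. In stochastic convex optimization, where the parameter space is part of the problem, Dauber et al. (2020) rule out implicit regularizers as an explanation of SGD, and Burla & Livni (2026) show that all empirical minimizers can fail.

Two results are closer to ours in their quantifiers. Livni & Moran (2020) show that PAC-Bayes *bounds* fail to explain the learning of thresholds under every prior. We bound the error itself. Alon et al. (2021) give a learnable partial concept class for which every hypothesis class has *some* failing empirical minimizer, which does not exclude a good way of choosing among minimizers. We know of no earlier sample-complexity separation of GD from G&C that holds for all priors on all classifiers.

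Twins are an idealized form of counterfactually augmented data (Kaushik et al., 2020). That two examples can teach a margin-based learner is familiar from machine teaching (Liu & Zhu, 2016).

## 2 SETUP

A classifier is any measurable $h:\mathbb R^d\to\{\pm1\}$, and $L_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. The learner receives $S\sim\mathcal D^m$. Our distributions have the form

$$\mathcal D=(1-\alpha)\,\mathcal G+\alpha\cdot\mathrm{Unif}\{(x_j^+,+1),(x_j^-,-1):j\le k\}.\tag{1}$$

We call $\mathcal G$ the *background* and $x_j^\pm$ the *twins*. Each example is generated by first choosing its source, either the background or a particular twin.

### 2.1 GUESS-AND-CHECK (G&C)

A prior $P$ is any distribution over classifiers. Every architecture, with any law on its weights, defines one. G&C draws independently from $P$ and returns the first draw that fits $S$. If nothing is returned, we count every loss as $1$. The prior may depend on $m$ and on the family of problems.

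Our lower bounds cover a wider class of methods. Let $W$ consist of the sources of the examples, the background examples, and the learner's internal randomness.

**Definition 1.** A *search rule* forms a finite or infinite list $h_1,h_2,\dots$ of classifiers as a function of $W$. Using $W$ and the twins, it then returns a member $\widehat h$ of the list, or nothing. If some $h_t$ classifies all twins correctly, it must return a member of index at most $t$.

The following are search rules.

- **G&C with any prior**, even one tuned on the background examples. List the draws that fit those examples.
- **Sampling from $P(dh)e^{-\beta\cdot\#\text{errors}}$.** List draws from the posterior given the background examples. Accept each with probability $e^{-\beta\cdot\#\text{errors on the remaining examples}}$.
- **Minimizing a penalty plus the number of errors**, when the penalty has finite sublevel sets and ties are broken in a fixed order. Sort by penalty plus background errors.

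### 2.2 GRADIENT DESCENT (GD)

Let $\ell(s)=\log(1+e^{-s})$. GD starts at $\theta_0=0$, uses a step size $0<\eta\le2/5$, and iterates

$$\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t),\qquad F(\theta)=\frac1m\sum_{i=1}^m\ell(y_i\langle\theta,x_i\rangle).$$

We identify $\theta$ with the classifier $\mathrm{sign}\langle\theta,\cdot\rangle$. GD is not told which examples are twins.

**Margin** A vector $\theta\neq0$ has margin $\rho$ on a set of examples if $y\langle\theta,x\rangle\ge\rho\|\theta\|$ on all of them. A distribution has margin $\rho$ if some vector has margin $\rho$ on its support.

## 3 THEORETICAL ANALYSIS

We first treat the Gaussian model, where we obtain a sharp constant. We then treat a model in which GD is exact, where we obtain a nearly sharp rate. Proofs are in the appendices.

### 3.1 GAUSSIAN MODEL WITH TWINS

Throughout this subsection, $0<\gamma\le1/2$, $\gamma^2d\ge16$, $0<\alpha<1$ and $k\ge1$. For a unit vector $w$, let $\nu_w$ be $\mathcal N(0,I_d/d)$ conditioned on $|\langle w,\xi\rangle|\le\gamma/2$ and $\|\xi\|\le2$. Define (1) by

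$$\mathcal G:\quad x=y\gamma w+\xi,\qquad\qquad x_j^\pm=\pm\gamma w+\xi_j,\tag{2}$$

where $y$ is a uniform sign and $\xi,\xi_1,\dots,\xi_k$ are independent draws from $\nu_w$. The $\xi_j$ are drawn once and are part of $\mathcal D$. The background is the model of Anonymous (2027), truncated so that $w$ has margin $\gamma/2$. Each twin, viewed alone, is an ordinary example of its class.

**Theorem 1.** *For every $w$ and all twins in (2), if $S$ contains both twins of some pair and $\eta T\ge150\,m^2\log^2(4m)/\gamma^2$, then*

$$L_{\mathcal D}(\theta_T)\le e^{-\gamma^2d/200}.$$

*The sample contains such a pair with probability at least $1-2e^{-\alpha m/(2k)}$.*

In the next two theorems $w$ is uniform on the sphere. Probabilities are over $w$, the twins, the sample and the learner.

**Theorem 2.** *Let $\delta=8e^{-\gamma^2d/8}+5(m\gamma^4d)^{1/3}$. In model (2), every search rule satisfies, for all $s\in[0,1/2]$,*

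$$\Pr\big[L_{\mathcal G}(\widehat h)\ge s\big]\ge(1-2s)^k-k\delta .$$

*Consequently,*

$$\mathbb E\,L_{\mathcal D}(\widehat h)\ge(1-\alpha)\,\mathbb E\,L_{\mathcal G}(\widehat h)\ge(1-\alpha)\left(\frac1{2(k+1)}-\frac{k\delta}2\right).\tag{3}$$

For example, let $\epsilon\in(0,1)$, $k=1$, $\alpha=1/10$ and $d=\lceil200\log(2/\epsilon)/\gamma^2\rceil$. GD has expected error at most $\epsilon$ for all $m\ge20\log(4/\epsilon)$. Every prior has expected error at least $1/5$ for all $m\le c/(\gamma^2\log(2/\epsilon))$, where $c>0$ is absolute.

The constant in (3) cannot be improved.

**Theorem 3.** *Fix $k$ and $\alpha$ in model (2). Let $m\to\infty$, $\gamma^2d\to\infty$ and $m\gamma^4d\to0$. Then, with the infimum taken over all priors,*

$$\inf_P\ \mathbb E\,L_{\mathcal G}(\widehat h_{\rm GC})\longrightarrow\frac1{2(k+1)}.$$

For a given prior, the separation does not need exact repetitions.

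**Proposition 1.** *Fix the parameters of (2), a sample size, a prior $P$ and $\epsilon>0$. Replace each twin by the uniform distribution on a ball of radius $r_0$ around it. For all sufficiently small $r_0>0$, depending on these choices, G&C satisfies (3) up to an additive $\epsilon$. Theorem 1 still holds, with one example from each of two paired balls in place of a pair.*

### 3.2 TWO SUPPORT VECTORS

Moving the twins closer together, over a different background, makes GD exact.

**Theorem 4.** *There are absolute constants $c,\gamma_0>0$ with the following property. For every $0<\gamma\le\gamma_0$ and $m\ge1$ there is a random distribution $\mathcal D$ of the form (1), with $k=1$ and $\alpha\ge1/2$, such that:*

1. *$\mathcal D$ lies in the unit ball of $\mathbb R^d$, where $d=\Theta(1/\gamma^2)$, and has margin $\gamma$.*
2. *If $S$ contains both twins, then $L_{\mathcal D}(\theta_T)=0$ for all sufficiently large $T$. This happens with probability at least $1-2(3/4)^m$.*
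3. *Averaged over $\mathcal D$, every search rule has $\mathbb E\,L_{\mathcal D}(\widehat h)\ge c\min\{1,1/(\gamma^2m)\}$.*

For comparison we record a standard consequence of the volume argument in Anonymous (2027).

**Proposition 2.** *On every distribution in the unit ball with margin $\gamma$, G&C with the uniform prior on halfspaces has expected error $O\big(\log(2+\gamma^2m)/(\gamma^2m)\big)$.*

Thus $O(1/\gamma^2)$ examples always suffice for G&C to reach constant error, and the gap in Theorem 4 is the largest possible. On these problems, no architecture improves on the uniform linear prior by more than a logarithmic factor.

## 4 DISCUSSION

The bias of GD cannot always be absorbed into a prior, and the missing ingredient is the margin. In model (2), let G&C draw uniform halfspaces and accept only those with margin $\gamma/4$. By the proof of Theorem 1, it then learns from one pair. Counting repetitions plays no part, since this check ignores them.

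The results also constrain the number $N(S)$ of distinct prediction patterns seen during the search. If G&C terminates almost surely, Anonymous (2027, Theorem 6) bound its error by $O(\log(2N(S))/m)$ with probability $8/9$. In the example after Theorem 2, throughout the range of the lower bound, every such prior must therefore have $\log N(S)\ge\Omega(m)-O(1)$ with probability at least $1/3$.

Our distributions are constructed, and they put constant mass on twins or on very small balls around them. We make no claim about the size of the gap on natural data. The lower bounds do not cover votes over several draws, or posteriors whose likelihood uses real-valued outputs.

## REFERENCES

Y. Alexander, Y. Slutzky, Y. Ran-Milo, N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. *NeurIPS*, 2025.

N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

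Anonymous. Volume hypothesis or algorithmic bias: Margin can separate gradient descent from random search. Submitted to *ICLR*, 2027.

D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 1996.

T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization. arXiv:2602.08350, 2026.

G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro, D. Soudry. How uniform random weights induce non-uniform bias. *ICML*, 2024.

A. Y. Chen, A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469, 2026.

P. Chiang, R. Ni, D. Y. Miller, A. Bansal, J. Geiping, M. Goldblum, T. Goldstein. Loss landscapes are all you need. *ICLR*, 2023.

M. Darnstädt, T. Kiss, H. U. Simon, S. Zilles. Order compression schemes. *Theoret. Comput. Sci.*, 620, 2016.

A. Dauber, M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? *NeurIPS*, 2020.

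D. Kaushik, E. Hovy, Z. Lipton. Learning the difference that makes a difference with counterfactually-augmented data. *ICLR*, 2020.

J. Liu, X. Zhu. The teaching dimension of linear learners. *JMLR*, 17, 2016.

R. Livni, S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.

S. Madhow, Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.

C. Mingard, G. Valle-Pérez, J. Skalse, A. A. Louis. Is SGD a Bayesian sampler? Well, almost. *JMLR*, 22, 2021.

R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 21, 2007.

A. Pakman, L. Kreimer, Y. Berchenko. Revisiting the volume hypothesis. arXiv:2606.31282, 2026.

A. Peleg, M. Hein. Bias of stochastic gradient descent or the architecture. *ICML*, 2024.

D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

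O. Shamir. Gradient methods never overfit on separable data. *JMLR*, 22, 2021.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 62, 1967.

D. Soudry, E. Hoffer, M. Shpigel Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

## A THE FIRST ACCURATE CLASSIFIER IN A LIST

Both lower bounds follow one plan. Fix an error level $a$ and consider the first listed classifier with error at most $a$. It is determined without looking at the twins, so it fits them with a probability that we can bound below. When it does, the search stops there or earlier. It remains to show that its error is not much below $a$.

Let $\sigma$ be the uniform measure on $\mathbb S^{d-1}$, where $d\ge3$. Use the metric $\mathrm{dist}(w,w')=\sqrt{d-2}\,\angle(w,w')$, and write $A^r$ for the open $r$-neighborhood of $A$. Let $\Phi$ be the standard normal distribution function and $\overline\Phi=1-\Phi$. The unit sphere has Ricci curvature $d-2$, so the isoperimetric inequality of Bakry & Ledoux (1996) gives

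$$\sigma(A^r)\ge\Phi\big(\Phi^{-1}(\sigma(A))+r\big)\quad\text{for all Borel sets $A$ and all }r>0.\tag{4}$$

Suppose that $g_1,g_2,\ldots:\mathbb S^{d-1}\to[0,1]$ are $\lambda$-Lipschitz and satisfy $g_t(-w)=1-g_t(w)$. For $a\le1/2$, define

$$t_*(w)=\min\{t:g_t(w)\le a\},\qquad V(w)=a-g_{t_*(w)}(w).$$

If no such index exists, set $t_*=\infty$ and $V=0$.

**Lemma 1.** *For every $v>0$, $\ \sigma(V>v)\le\exp(-3v^2/(8\lambda^2))$.*

The bound does not depend on the length of the list. The proof uses the expansion of small cells, in the spirit of lower bounds for hashing (Motwani et al., 2007).

*Proof.* Put $r=v/(2\lambda)$. The event $\{V>v\}$ is the union of the sets

$$A_t=\{w:\ g_t(w)<a-v,\ \ g_i(w)>a\text{ for all }i<t\}.$$

On $A_t^r$ we have $g_t<a-v/2$, and $g_i>a-v/2$ for all $i<t$. Hence the enlarged sets $A_t^r$ are pairwise disjoint.

By symmetry, $\sigma(g_t\ge1/2)\ge1/2$. The $2r$-neighborhood of this set misses $A_t$, so (4) gives $\sigma(A_t)\le\overline\Phi(2r)$. If $\sigma(A_t)>0$, write $\sigma(A_t)=\overline\Phi(z+r)$ with $z\ge r$. With $\phi$ the standard normal density,

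$$\sigma(A_t)=\int_z^\infty\phi(u)e^{-ur-r^2/2}\,du\le e^{-3r^2/2}\,\overline\Phi(z)\le e^{-3r^2/2}\sigma(A_t^r),$$

where the last step is (4). Sum over $t$ and use disjointness. □

A change of measure, as in Russo & Zou (2016), lets the list depend on data.

**Lemma 2.** *Let the functions $g_t$ depend on $W$. Suppose that, for some distribution $Q$, the law of $(w,W)$ has Kullback–Leibler divergence at most $K$ from $\sigma\otimes Q$. Then $\mathbb E V^2\le4\lambda^2(K+\log3)$.*

*Proof.* Under $\sigma\otimes Q$, condition on $W$. By Lemma 1, $V^2/\lambda^2$ is stochastically dominated by an exponential variable of rate $3/8$. Hence

$$\mathbb E_{\sigma\otimes Q}\,e^{V^2/(4\lambda^2)}\le\frac{3/8}{3/8-1/4}=3.$$

Apply the Donsker–Varadhan inequality $\mathbb Ef\le K+\log\mathbb E_{\sigma\otimes Q}\,e^f$ to $f=V^2/(4\lambda^2)$. □

We will take $g_t=g(h_t,\cdot)$, where $g$ is a measure of error and $(h_t)$ is the list of a search rule. Let $\mathcal E$ be the event that $t_*=\infty$ or that $h_{t_*}$ fits all twins. Definition 1 gives:

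$$\text{on }\mathcal E,\text{ either nothing is returned or }g(\widehat h,w)\ge a-V.\tag{5}$$

## B PROOFS FOR THE GAUSSIAN MODEL

Let $\zeta$ be the Gaussian mass removed in defining $\nu_w$. Standard tail bounds give

$$\zeta\le e^{-\gamma^2d/8}+e^{-d/2}\le2e^{-\gamma^2d/8}<1/2.$$

### B.1 PROOF OF THEOREM 1

We need a finite-time margin bound of the kind proved by Shamir (2021). The argument adapts Anonymous (2027, Lemma 3).

**Lemma 3.** *Suppose that $\|x_i\|\le3$ for all $i$ and that a unit vector $w$ has margin $\rho>0$ on $S$. If $\eta T\ge32m^2\log^2(4m)/\rho^2$, then $\theta_T$ has margin $\rho/4$ on $S$.*

*Proof.* The function $F$ is convex and $9/4$-smooth, and $\eta\le4/9$. So $F(\theta_t)$ is nonincreasing, and for every $u$,

$$\|\theta_{t+1}-u\|^2\le\|\theta_t-u\|^2-2\eta\big(F(\theta_{t+1})-F(u)\big).$$

Summing gives

$$\|\theta_T-u\|^2+2\eta T\big(F(\theta_T)-F(u)\big)\le\|u\|^2.\tag{6}$$

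Recall that $e^{-s}/2\le\ell(s)\le e^{-s}$ for $s\ge0$. Taking $u=2\log(4m)w/\rho$ in (6) yields $F(\theta_T)\le1/(8m^2)$. Define $s>0$ by $\ell(s)=F(\theta_T)$. Then $e^{-s/2}\le1/(2m)$.

Next take $u=sw/\rho$. Since $F(u)\le\ell(s)$, (6) gives $\|\theta_T\|\le2s/\rho$. Every example satisfies

$$\ell(y_i\langle\theta_T,x_i\rangle)\le me^{-s}\le e^{-s/2}/2\le\ell(s/2).$$

Therefore $y_i\langle\theta_T,x_i\rangle\ge s/2\ge\rho\|\theta_T\|/4$. □

We prove Theorem 1 with the twins replaced by balls of any radius $0\le r_0\le\gamma/50$. All inputs have norm at most $3$, and $w$ has margin $0.48\gamma$. By Lemma 3, the unit vector $\theta=\theta_T/\|\theta_T\|$ has margin $0.12\gamma$ on $S$.

Average this inequality over the two paired examples. Their common noise cancels, leaving

$$\langle\theta,\gamma w\rangle\ge0.12\gamma-r_0\ge\gamma/10.$$

It follows that

$$L_{\mathcal G}(\theta)\le\frac{\overline\Phi(\gamma\sqrt d/10)}{1-\zeta}\le e^{-\gamma^2d/200}.\tag{7}$$

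Every ball represented in $S$ is classified correctly throughout, because $2r_0<0.12\gamma$. A given ball is missed with probability at most $e^{-\alpha m/(2k)}$. For $k=1$, this proves the theorem as stated.

**A restriction for $k>1$.** With several pairs, the statement in Section 3.1 must be narrowed, because twins absent from $S$ may be misclassified. One complete pair gives the bound (7) on $L_{\mathcal G}$. The same bound on $L_{\mathcal D}$ is proved when *all* $2k$ twins, or balls, are represented in $S$. This has probability at least $1-2ke^{-\alpha m/(2k)}$. The same restriction applies to the last sentence of Proposition 1. No other result is affected. □

### B.2 PROOF OF THEOREM 2

Let $g(h,w)$ be the error of $h$ on the untruncated mixture $x=y\gamma w+\mathcal N(0,I_d/d)$. Then $|g(h,w)-L_{\mathcal G}(h)|\le\zeta$ and $g(h,-w)=1-g(h,w)$. The total variation distance between $\mathcal N(\mu,I_d/d)$ and $\mathcal N(\mu',I_d/d)$ is at most $\sqrt{d/(2\pi)}\,\|\mu-\mu'\|$. Hence $g(h,\cdot)$ is $\gamma$-Lipschitz for every $h$, and Appendix A applies with $\lambda=\gamma$.

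**The background reveals little.** Let $Q$ be the law of $W$ when background inputs are $\mathcal N(0,I_d/d)$ and their labels are independent uniform signs. Since $\nu_w$ is symmetric, each background example contributes divergence

$$\frac d2\,\mathbb E\big[\|y\gamma w+\xi\|^2-\|\xi\|^2\big]+\log\frac1{1-\zeta}\le\frac{\gamma^2d}2+\log2.$$

As $\gamma^2d\ge16$, we get $K+\log3\le m\gamma^2d$. Lemma 2 gives $\mathbb EV^2\le4m\gamma^4d$ at every level $a\le1/2$. With $v=(4m\gamma^4d)^{1/3}$, Markov's inequality gives $\Pr[V>v]\le v$.

**The twins reject little.** Set $a=s+\zeta+v$. If $a>1/2$, then $(1-2s)^k\le2(\zeta+v)\le\delta$ and there is nothing to prove. Otherwise, condition on $(w,W)$. This fixes $t_*$ and $h_{t_*}$, and leaves $\xi_1,\dots,\xi_k$ independent with law $\nu_w$.

If $t_*<\infty$, the probabilities that $h_{t_*}$ misclassifies $x_j^+$ and $x_j^-$ sum to $2L_{\mathcal G}(h_{t_*})\le2(a+\zeta)$. A union bound within each pair and independence across pairs give

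$$\Pr[\mathcal E]\ge(1-2a-2\zeta)_+^k\ge(1-2s)^k-k(4\zeta+2v).$$

On $\mathcal E\cap\{V\le v\}$, (5) implies $L_{\mathcal G}(\widehat h)\ge a-v-\zeta=s$. Since $4\zeta+3v\le\delta$, the tail bound follows. Integrating over $s\in[0,1/2]$ proves (3). □

**Proof of Proposition 1.** The claim about GD was treated in B.1. For G&C, the argument above needs one more condition: $h_{t_*}$ must label each sampled point of a ball as it labels the center.

Given $(w,W)$, this classifier is fixed, and each center has a bounded density with compact support. Translation is continuous in $L^1_{\rm loc}$, so the probability of a disagreement tends to zero with $r_0$. A union bound over at most $m$ examples and dominated convergence over $(w,W)$ finish the proof. □

### B.3 PROOF OF THEOREM 3

Theorem 2 gives the lower bound. For the upper bound we build a finite list whose first consistent member encodes a pair of twins, in the manner of an order compression scheme (Darnstädt et al., 2016). Give the $i$th member prior weight proportional to $m^{-i}$. Whenever a consistent member exists, G&C returns the first one with probability at least $1-1/m$.

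**The list.** Let $q=\lceil3\log_2m\rceil$. The assumptions imply $m\gamma^2\to0$, so $q\gamma\to0$ and eventually $q\le d$. Divide $\mathbb R^d$ into $2^q$ numbered *blocks* according to the signs of the first $q$ coordinates. Within the ball of radius $3$, divide each block into finitely many *cells* of diameter at most $\gamma^2/10$. Identify each cell with one of its points.

A member of the list is specified by:

- two blocks $s<t$, and a cell $u_0$ in block $s$;
- cells $u,u'$ in block $t$, where $u$ precedes $u'$ when that block's cells are sorted by decreasing inner product with $u_0$, with fixed tie-breaking;
- a set $A$ of at most $m$ blocks strictly between $s$ and $t$.

The classifier is $+1$ on the cell $u_0$, on the blocks in $A$, and on the cells from $u$ up to but excluding $u'$. It is $-1$ on the rest of blocks $1,\dots,t$. On later blocks it equals $\mathrm{sign}\langle u-u',x\rangle$.

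Order the members lexicographically by $(s,u_0,t,u,u',A)$. Larger $s$ and $t$ come first, as do later $u$ and $u'$. The orders on $u_0$ and $A$ are arbitrary.

**A likely event.** With probability $1-o(1)$:

1. all twins appear in $S$;
2. the twins of each pair share a block, and no other two distinct sample points do;
3. some positive background example lies in a block before all twins.

The first claim is immediate. For the second, let $R=\gamma\sqrt d\sum_{i\le q}|w_i|$, so that $\mathbb ER\le q\gamma\to0$. Given $w$, a pair is split only if $|\xi_{j,i}|\le\gamma|w_i|$ for some $i\le q$, which has probability at most $2R$. Each block has mass at most $2\cdot2^{-q}e^R$ under either class. This is at most $6m^{-3}$ when $R\le1$, so a union bound excludes other collisions.

For the third claim, the positive background examples and the $k$ positive twins are i.i.d. given $w$. The number of the former tends to infinity in probability, so the earliest of all these points is a twin with vanishing probability.

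**The first consistent member.** On this event, let $s_0$ be the first block containing a positive example $x_0$. Let $t_0>s_0$ be the first block containing twins $x^\pm$. Choose $s=s_0$, $t=t_0$, and the cells $u_0\ni x_0$, $u\ni x^+$, $u'\ni x^-$. Let $A$ be the intermediate blocks that contain positive examples.

We have $\|u-u'-2\gamma w\|\le\gamma^2/5$. Thus every $(x,y)$ in the support satisfies

$$y\langle u-u',x\rangle\ge\gamma^2-3\gamma^2/5>0.\tag{8}$$

Likewise $\langle u_0,u-u'\rangle\ge\gamma^2-\gamma^2/10-3\gamma^2/5>0$, so $u$ precedes $u'$. This member therefore belongs to the list and is consistent with $S$.

The first consistent member can differ from it only in $A$. Indeed, a member with $s>s_0$ misclassifies $x_0$, as does one with $s=s_0$ and another $u_0$. Given these two choices, a member with $t>t_0$ is constant on block $t_0$ and misclassifies a twin. Given $t=t_0$, a later $u$ misclassifies $x^+$. Given $u$, a later $u'$ misclassifies $x^-$.

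**Its error.** By (8), there are no errors beyond block $t_0$. Negative examples are misclassified in at most $m+2$ blocks, whose total mass is $o(1)$ when $R\le1$. A fresh positive example is misclassified only if its block is no later than those of all $k$ positive twins. These $k+1$ points are exchangeable and ties have vanishing probability, so this happens with probability $1/(k+1)+o(1)$. Positive examples form half of $\mathcal G$, which proves the theorem. □

## C PROOFS FOR TWO SUPPORT VECTORS

### C.1 PROOF OF THEOREM 4

Let $b=10^{-3}$ and $d=\lfloor(b/(6\gamma))^2\rfloor$. By choosing $\gamma_0$ small, we may assume that $d$ exceeds any given constant. Give the background weight $1-\alpha=\min\{1/2,\,c_0d/m\}$, where $c_0\le1$ is a small constant fixed below.

Draw $w\sim\sigma$. Draw $\xi\sim\mathcal N(0,I_d)$ conditioned on $|\langle w,\xi\rangle|\le d^{1/8}$ and $\sqrt d/2\le\|\xi\|\le2\sqrt d$. The twins are $x^\pm=\xi\pm bw$. The background has $y=\mathrm{sign}\langle w,x\rangle$, where $x\sim\mathcal N(0,I_d)$ is conditioned on

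$$|\langle w,x\rangle|\ge2b,\qquad\|x\|\le2\sqrt d,\qquad|\langle\xi,x\rangle|\le d^{3/4}.\tag{9}$$

For large $d$, these conditions remove Gaussian mass at most $3b$. Dividing all inputs by $3\sqrt d$ places them in the unit ball. We compute before this rescaling.

**Margin and GD.** Let $\widetilde w=w-\langle w,\xi\rangle\xi/\|\xi\|^2$. For large $d$ we have $1/2\le\|\widetilde w\|\le1$. Both twins satisfy $y\langle\widetilde w,x\rangle=b\|\widetilde w\|^2$. Every background example satisfies

$$y\langle\widetilde w,x\rangle\ge2b-4d^{-1/8}>b\ge b\|\widetilde w\|^2.$$

So $\widetilde w$ has margin $b\|\widetilde w\|$ on the whole support. After rescaling this is at least $b/(6\sqrt d)\ge\gamma$, proving part 1.

Since $b|\langle w,\xi\rangle|\le\|\xi\|^2$, the vector $b\widetilde w$ is a convex combination of the signed twins $bw\pm\xi$. The margin of a unit vector $\theta$ on the twins is therefore at most $b\langle\theta,\widetilde w\rangle$. Hence $\widetilde w$ is the unique maximum-margin direction of every sample containing both twins.

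On separable data, GD on the logistic loss with step size below the inverse smoothness constant converges in direction to the maximum-margin vector (Soudry et al., 2018). The support is bounded and the limit has positive margin on it, so all late iterates have zero error. Each twin has mass at least $1/4$, which proves part 2.

**Removing the truncations.** Consider an idealized experiment in which $\xi$ is unconditioned and the background is conditioned only on $|\langle w,x\rangle|\ge2b$. The two versions of $\xi$ can be coupled to agree with probability $1-o(1)$ as $d\to\infty$. Each background example can then be coupled to agree except with probability $2(e^{-d/2}+e^{-\sqrt d/8})$. The expected number of these examples is at most $d$. So the experiments differ by $o(1)$ in total variation, uniformly in $m$. In the idealized experiment, $\xi$ is independent of $(w,W)$.

**The first accurate classifier.** In that experiment, put

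$$g(h,w)=\Pr_{x\sim\mathcal N(0,I_d)}\big[h(x)\ne\mathrm{sign}\langle w,x\rangle\big].$$

Then $g(h,-w)=1-g(h,w)$ and $|g(h,w)-g(h,w')|\le\angle(w,w')/\pi$. Appendix A applies with $\lambda=1/\sqrt d$. Take $a=1/100$.

Let $Q$ use standard Gaussian background inputs with independent uniform labels. Each background example contributes divergence at most $\log(2/(1-2b))\le1$, so $K\le c_0d$. By Lemma 2, for small $c_0$ and large $d$,

$$\Pr[V>1/200]\le4\cdot200^2\left(c_0+\frac{\log3}d\right)\le\frac b{12}.$$

**It may fit the twins.** Fix $h$ with $g(h,w)\le a$. Let $x$ be standard Gaussian and $Z=\langle w,x\rangle$. The density of $\mathcal N(\pm bw,I_d)$ relative to $\mathcal N(0,I_d)$ is $e^{\pm bZ-b^2/2}$. Therefore

$$\begin{aligned}
\Pr_\xi\big[h(x^+)=1,\ h(x^-)=-1\big]&\ge\tfrac12\,\mathbb E\big[h(\xi+bw)-h(\xi-bw)\big]\\
&=e^{-b^2/2}\,\mathbb E\big[h(x)\sinh(bZ)\big]\\
&\ge e^{-b^2/2}\Big(\mathbb E|\sinh(bZ)|-2\sqrt{a\,\mathbb E\sinh^2(bZ)}\Big)\ \ge\ \frac b3 .
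\end{aligned}$$

The third line uses Cauchy–Schwarz on the set where $h(x)\ne\mathrm{sign}\,Z$. The last step uses $\mathbb E|\sinh(bZ)|\ge b\sqrt{2/\pi}$ and $\mathbb E\sinh^2(bZ)=(e^{2b^2}-1)/2\le4b^2$.

Conditioning on $(w,W)$ now gives $\Pr[\mathcal E]\ge b/3$. By (5), with probability at least $b/4$, either nothing is returned or $g(\widehat h,w)\ge1/200$. In the actual experiment this probability is at least $b/5$. On that event, $L_{\mathcal G}(\widehat h)\ge1/200-3b=2b$. Hence

$$\mathbb E\,L_{\mathcal D}(\widehat h)\ge\frac{2b^2}5\min\left\{\frac12,\frac{c_0d}m\right\},$$

which proves part 3. □

### C.2 PROOF OF PROPOSITION 2

Let the unit vector $w$ have margin $\gamma$, and represent a draw from the prior by $H\sim\mathcal N(0,I_d)$. Let $H_\perp$ be its component orthogonal to $w$, and put $s=\sqrt{2\log(2+\gamma^2m)}$. The draw fits $S$ if $\langle H,w\rangle\ge s/\gamma$ and $|\langle H_\perp,x_i\rangle|<s$ for every $i$.

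For centered jointly Gaussian variables, the probability that all lie in given symmetric intervals is at least the product of the individual probabilities (Šidák, 1967). So the prior mass of interpolators is at least

$$\overline\Phi(s/\gamma)\,(1-e^{-s^2/2})^m\ge\overline\Phi(s/\gamma)\,e^{-2/\gamma^2}=:e^{-\Lambda},\qquad\Lambda=O\!\left(\frac{\log(2+\gamma^2m)}{\gamma^2}\right).$$

A classifier of error above $\epsilon$ fits $S$ with probability at most $e^{-m\epsilon}$. Thus $\Pr[L_{\mathcal D}(\widehat h_{\rm GC})>\epsilon]\le e^{\Lambda-m\epsilon}$. Integrating gives expected error at most $(\Lambda+1)/m$. □
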